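\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cM{\mathcal{M}}

\title{Detecting tail behavior across seasons:\\
how narrow can mean excess bounds be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean excess plots are often drawn for data pooled over the days of the year.
For an iid sample with a Gumbel or Weibull tail, Das and Ghosh surround the
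plot of the $k$ largest of $n$ observations by bounds of width of order
$k^{-1/2}$. We study how far this can be carried when $n$ independent
observations come from $d$ seasons, each observed for $m$ years. The upper
fraction $k/n$ of every season's distribution is exactly generalized Pareto,
with a common shape parameter in a compact interval around zero. The
thresholds, the scales and the distributions below the thresholds are unknown
and unrelated. As $d,k,n/k\to\infty$, uniformly valid bounds of vanishing
width exist if and only if $k\min(m,\log d)/d\to\infty$. Detection can
therefore succeed when almost no season contains an exceedance. If also
$k=o(d\log d)$, we find the optimal width with the exact constant in its
exponent; for $m/\log d\to\infty$ it is
$\exp\{-(2+o(1))\sqrt{(k/d)\log d}\,\}$. Width of order $k^{-1/2}$ is
attainable if $\liminf k/(d\log d)>1/2$, and no method attains it if
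$\limsup k/(d\log d)<1/16$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An analyst who holds eighteen years of daily measurements has more than six
thousand numbers, and would seem well placed to decide whether their tail is
bounded, light or heavy. But a high value in January may be an ordinary one in
July. Seen day by day, the record consists of 365 samples of size eighteen,
each with its own level at which the tail begins. The usual response is to let
the threshold and the scale vary with the season, or to standardize the data,
and then to pool the information about the shape of the tail
\citep{DS90,ET09}. How much of that information survives when the seasonal
thresholds are unknown?

The question arises in \citet{DG15}. They propose confidence bounds around the
mean excess (ME) plot of an iid sample, as a means of detecting its maximum
domain of attraction. In applying these bounds to ozone data, they first
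rescale each calendar day by its own standard deviation over eighteen years.
Our aim is to find how narrow such bounds can be, whatever the plot and the
standardization, when every season has its own distribution.

\subsection{The ME plot for seasonal data}\label{subsec:me}

The generalized Pareto distribution (GPD) with shape $\xi\in\R$ and scale
$\beta>0$ has the tail
\[
 \bar G_{\xi,\beta}(x)=(1+\xi x/\beta)_+^{-1/\xi},\qquad x\ge0,
\]
read as $e^{-x/\beta}$ for $\xi=0$. It lies in the Fr\'echet, Gumbel or
Weibull domain according as $\xi$ is positive, zero or negative. For $\xi<1$
its ME function $M(u)=\E[X-u\mid X>u]$ is linear with slope $\xi/(1-\xi)$. The
ME plot shows the empirical version of $M$ at the $k$ largest observations.
Its convergence to a line was proved by \citet{GR10}. The bounds of
\citet{DG13,DG15} have width of order $k^{-1/2}$ for $\xi<1/2$, under
assumptions which make the error of the GPD approximation negligible. We
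remove that error altogether, so that only the effect of the seasons remains.

\begin{Definition}\label{def:model}
For $0<p<1$, let $\cF_\xi=\cF_\xi(p)$ be the class of absolutely continuous
distributions $F$ such that, for some $u\in\R$ and $\beta>0$,
\[
 \bar F(u+x)=p\,\bar G_{\xi,\beta}(x)\qquad\text{for all }x\ge0.
\]
The hypothesis $H_\xi$ states that $X_{ij}$, $1\le i\le m$, $1\le j\le d$, are
independent and that $X_{ij}\sim F_j$ for some $F_1,\dots,F_d\in\cF_\xi$.
\end{Definition}

Here $i$ is the year and $j$ the season, and $p$ is given. There are $n=md$
observations. The expected number of exceedances is $k=np$ in all, and
$\lambda=mp=k/d$ per season.

We find two transitions as $d,k,n/k\to\infty$ (Theorem~\ref{thm:main}). Bounds
that are valid throughout the model, for $\xi$ in a compact interval around
zero, can shrink exactly when $\lambda\min(m,\log d)\to\infty$. They recover
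the iid width $k^{-1/2}$ only when $\lambda$ reaches the order $\log d$.
Strictly between the two transitions we determine the logarithm of the optimal
width to first order. For instance, with one expected exceedance per season
and $m/\log d\to\infty$, the optimal width is
\[
 \exp\{-(2+o(1))\sqrt{\log k}\,\},
\]
which decays more slowly than every power of $k$.

Tail inference from several populations has been studied mostly for $\xi>0$.
\citet{EHZ16} treat distributions with proportional tails, where a common
threshold can be used. Closest to our setting are \citet{CLZ22} and
\citet{DPS24}, who average Hill estimators over a growing number of samples
and allow a bounded number of upper order statistics in each. Their bias
conditions require the order statistics taken from each sample to lie in its
Pareto tail. When $\lambda\to0$, even the maximum of a typical season fails
this requirement. We know of no earlier consistent procedure for that case,
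and of no earlier lower bound for this model.

Our methods owe much to the problem of estimating the support size of a
discrete distribution, where the same two logarithmic thresholds appear
\citep{VV11,WY19}. The use of Chebyshev polynomials to cancel bias comes from
\citet{WY19}, who obtain the exponent of the risk there up to a constant
factor. Combining convex duality with the three-lines theorem follows
\citet{PW19}. Our problem differs in that the parameter is shared by all
seasons, while each season carries an infinite-dimensional nuisance. We handle
this by placing a new tail above an arbitrary distribution, a device which
resembles the lower bound of \citet{Be94} for the ODD-MAX-BIT function.

Section~\ref{subsec:misc} fixes notation. Section~\ref{sec:limits} contains
the lower bound and two estimators, which are turned into results on
confidence bounds in Section~\ref{sec:CI}. Section~\ref{sec:example} returns
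to standardization by calendar day and to the ozone data.

\subsection{Miscellany}\label{subsec:misc}

We write $\bar F=1-F$, and $\TV$ for the total variation distance, with values
in $[0,1]$. For a function $\psi$ on $\R^m$ we put
$\E_F\psi=\int\psi\,dF^{\otimes m}$. A test is a measurable function of the
data with values in $[0,1]$. In asymptotic statements, unless we say
otherwise,
\begin{equation}\label{eq:regime}
 d\to\infty,\qquad k\to\infty,\qquad p=k/n\to0,
\end{equation}
and there is no further restriction on $m$.

For $0\le\tau\le1$ let
\[
 I(\tau)=\sup_{y\ge0}\,(\tau y-\log\cosh y)
 =\sum_{i\ge1}\frac{\tau^{2i}}{2i(2i-1)}.
\]
For $\tau<1$ the supremum is attained at $y=\artanh\tau$. The function $I$ is
convex and increasing, $I(1)=\log2$, and
$\tau^2/2\le I(\tau)\le\tau^2\log2$. Our results are expressed through the
real numbers
\begin{equation}\label{eq:Lz}
 L=\max\{l\in[0,m]:\ mI(l/m)\le\tfrac12\log d\},\qquad z=L\sqrt p .
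\end{equation}
We have $L=m$ if and only if $d\ge4^m$, and $L\sim\sqrt{m\log d}$ if
$m/\log d\to\infty$. In all cases
\begin{equation}\label{eq:Lbounds}
 \min\Big(m,\frac{\log d}{\log4}\Big)\le\frac{L^2}{m}\le\min(m,\log d),
 \qquad z^2=\lambda\,\frac{L^2}{m}.
\end{equation}
Thus $z^2$ has the order of $\lambda\min(m,\log d)$.

\section{Limits of detection for seasonal data}\label{sec:limits}

We first bound the power of an arbitrary test of the Gumbel hypothesis. We
then construct estimators, separately for few and for many exceedances per
season.

\subsection{A lower bound for every method}\label{subsec:lower}

\begin{Theorem}\label{thm:lower}
Let $m\ge1$, $d\ge2$ and $0<p<1$. Suppose that $\lambda\le(\log d)/6$ or that
$d\ge4^m$. Then for every real $\xi\ne0$ and every test $\chi$,
\begin{equation}\label{eq:lower}
 \inf_{H_\xi}\E\chi-\sup_{H_0}\E\chi\ \le\ 1700\,\min(1,|\xi|)\,z^2B,
 \qquad\text{where }B=\Big(\frac{1+\sqrt p}{1-\sqrt p}\Big)^{L}.
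\end{equation}
\end{Theorem}

\begin{Remark}
Under \eqref{eq:regime}, $\log B=(2+o(1))z$. So if $z\to0$, the guaranteed
power of any test exceeds its size by at most $o(1)$, however far $\xi$ is
from zero. If instead $m$ and $p$ are fixed, the bound does not depend on
$d\ge4^m$. Then $\xi$ has no uniformly consistent estimator near zero as
$d\to\infty$, although a fixed fraction of the data is exactly GPD.
\end{Remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\gamma$ be the left side of \eqref{eq:lower}; we may assume
$0<\gamma\le1$. Put
\[
 y_0=\artanh\sqrt p,\qquad Y=\tfrac12\artanh(L/m)\in(0,\infty],
\]
so that $B=e^{2Ly_0}$. We claim that
\begin{equation}\label{eq:room}
 m\sqrt p\le L,\qquad y_0\le Y,\qquad Y\ge1/(4L).
\end{equation}
This is clear if $L=m$. If $L<m$, then $mI(L/m)=\frac12\log d$, so
$L^2/m\ge\log d/\log4\ge\max(4\lambda,1/2)$. Hence
$\tanh2y_0\le2\sqrt p\le L/m$ and $Y\ge L/(2m)\ge1/(4L)$, which proves the
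claim.

\medskip\noindent
\textbf{Step 1: a statistic of one season.}
Let $\Pi_0$ and $\Pi_1$ be finite mixtures of the laws $F^{\otimes m}$, with
$F\in\cF_0$ and $F\in\cF_\xi$ respectively. Let $\pi_0,\pi_1$ be their
densities. Since $\Pi_0^{\otimes d}$ and $\Pi_1^{\otimes d}$ are mixtures of
laws in $H_0$ and in $H_\xi$, the standard Hellinger bound gives
\[
 \gamma^2\le\TV(\Pi_0^{\otimes d},\Pi_1^{\otimes d})^2
 \le1-\Big(\int\sqrt{\pi_0\pi_1}\Big)^{2d}
 \le d\int(\sqrt{\pi_0}-\sqrt{\pi_1})^2
 \le d\int\frac{(\pi_0-\pi_1)^2}{\pi_0+\pi_1}.
\]
The last integral is the maximum of
\[
 2\int\phi\,(\pi_0-\pi_1)-\int\phi^2(\pi_0+\pi_1)
\]
over the unit ball of $L^\infty(\R^m)$, attained at
$\phi=(\pi_0-\pi_1)/(\pi_0+\pi_1)$. The ball is convex and weak* compact. The
expression is affine and $L^1$-continuous in $(\pi_0,\pi_1)$. It is concave
and weak* upper semicontinuous in $\phi$, because
$\int\phi^2\pi_i=\sup_{h\in L^\infty}\int(2\phi h-h^2)\pi_i$. Under these
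conditions the minimax theorem \citep{Si58} allows us to exchange the maximum
over $\phi$ with the infimum over the convex set of pairs $(\pi_0,\pi_1)$.
Thus a single $\phi$ with $|\phi|\le1$ satisfies
\begin{equation}\label{eq:dual}
 2(\E_F\phi-\E_{F'}\phi)\ge\frac{\gamma^2}{d}+\E_F\phi^2+\E_{F'}\phi^2
 \qquad\text{for all }F\in\cF_0,\ F'\in\cF_\xi .
\end{equation}
Let $a=\inf_{\cF_\xi}\E_F\phi$ and $\Omega=\sup_{\cF_0}\E_F\phi-a$. By
\eqref{eq:dual}, $2\Omega\ge\gamma^2/d$, and $\E_F\phi^2\le2\Omega$ on both
classes. In particular $|a|\le\sqrt{2\Omega}$. Define
\[
 \psi=\frac{\gamma}{4\Omega}(\phi-a),\qquad g(F)=\E_F\psi .
\]
Then
\begin{equation}\label{eq:order}
 0=\inf_{\cF_\xi}g\le\sup_{\cF_\xi}g\le\inf_{\cF_0}g\le\sup_{\cF_0}g
 =\frac\gamma4,
\end{equation}
and
\begin{equation}\label{eq:onnull}
 |g(F)|\le1,\qquad \E_F|\psi|\le\frac{\gamma}{\sqrt{2\Omega}}\le\sqrt d
 \qquad\text{for all }F\in\cF_0 .
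\end{equation}

\medskip\noindent
\textbf{Step 2: extension to all distributions.}
We show that every absolutely continuous $F$ satisfies
\begin{equation}\label{eq:onall}
 |g(F)|\le B,\qquad \E_F|\psi|\le B\sqrt d .
\end{equation}
Since $\psi$ is bounded, both left sides are continuous in total variation. So
we may assume that $F$ is supported on $(-\infty,u]$ for some $u$. Let $G$ be
the law of $u$ plus a standard exponential variable. For $p\le v\le1$, the
mixture $(1-v)F+vG$ belongs to $\cF_0$, with threshold $u+\log(v/p)$. Hence
\eqref{eq:onnull} holds along the segment
\[
 F_s=(1-s)\{(1-p)F+pG\}+sG,\qquad0\le s\le1 .
\]
Extended to $s=-p/(1-p)=\sin^2(\mathrm{i}y_0)$, this formula gives $F$ itself.
As $y_0\le Y$, Lemma~\ref{lem:threelines} below yields
$|g(F)|\le e^{2Ly_0}=B$.

Next, $(1-p)F\le(1-p)F+pG$ as measures, so
$\E_F|\psi|\le(1-p)^{-m}\sqrt d$. By \eqref{eq:room},
\[
 -m\log(1-p)=2m\log\cosh y_0\le2my_0\tanh y_0=2m\sqrt p\,y_0\le\log B,
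\]
and \eqref{eq:onall} follows.

\medskip\noindent
\textbf{Step 3: a Lipschitz bound.}
By \eqref{eq:onall}, Lemma~\ref{lem:threelines} applies to $\psi/B$ on the
segment between any two absolutely continuous laws $C$ and $A$. Let
$f(s)=g((1-s)C+sA)$ and $\rho=1/(16L^2)$. If $s=\sin^2\zeta$ is complex and
$|s|\le\rho$, then $|\im\zeta|\le|\sin\zeta|\le1/(4L)\le Y$. Therefore
$|f(s)|\le B\sqrt e$. The Schwarz lemma gives
\[
 |f(\eta)-f(0)|\le2B\sqrt e\,\eta/\rho\le53BL^2\eta
\]
for $0\le\eta\le\rho$. The same bound holds for $\rho<\eta\le1$, since
$|f|\le B$ on $[0,1]$.

Absolutely continuous laws $F,F'$ with $\TV(F,F')=\eta\in(0,1)$ can be written
as $(1-\eta)C+\eta A$ and $(1-\eta)C+\eta A'$, where $C$ is their normalized
minimum. Hence
\begin{equation}\label{eq:lip}
 |g(F)-g(F')|\le106BL^2\TV(F,F').
\end{equation}

\medskip\noindent
\textbf{Step 4: changing the shape of the tail.}
The density of $G_{\xi,1}$ is $\bar G_{\xi,1}^{\,1+\xi}$ on its support. So
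for $\xi<1$ its Kullback--Leibler divergence from $G_{0,1}$ is
\begin{equation}\label{eq:KL}
 \mathrm{KL}(G_{\xi,1}\,\|\,G_{0,1})=-(1+\xi)+\frac1{1-\xi}
 =\frac{\xi^2}{1-\xi}.
\end{equation}
Pinsker's inequality gives $\TV(G_{\xi,1},G_{0,1})\le|\xi|$ for $\xi\le1/2$.
The distance is therefore at most $2\min(1,|\xi|)$ for every $\xi$.

Keep $u$, $\beta$ and the distribution below $u$ fixed, and exchange the
shapes $0$ and $\xi$. This matches each member of either class with a member
of the other, at distance $p\TV(G_{\xi,1},G_{0,1})$. By \eqref{eq:lip}, the
two values of $g$ differ by at most $\Lambda=212Bz^2\min(1,|\xi|)$. Together
with \eqref{eq:order}, this gives
\[
 \frac\gamma4=\sup_{\cF_0}g\le\sup_{\cF_\xi}g+\Lambda
 \le\inf_{\cF_0}g+\Lambda\le\inf_{\cF_\xi}g+2\Lambda=2\Lambda .
\]
Thus $\gamma\le8\Lambda$, which proves the theorem.
\end{proof}

\begin{Lemma}\label{lem:threelines}
Let $\psi$ be bounded and measurable on $\R^m$, and let
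$F_s=(1-s)F'+sF''$ for two distributions $F',F''$. Suppose that
$|\E_{F_s}\psi|\le1$ and $\E_{F_s}|\psi|\le\sqrt d$ for $0\le s\le1$. Then the
polynomial $f(s)=\int\psi\,dF_s^{\otimes m}$ satisfies
\[
 |f(\sin^2\zeta)|\le e^{2L|\im\zeta|}
 \qquad\text{whenever }|\im\zeta|\le Y=\tfrac12\artanh(L/m).
\]
\end{Lemma}

\begin{proof}
For complex $s$, the variation measure of $F_s$ is at most
$(|1-s|+|s|)F_{s'}$, where $s'=|s|/(|1-s|+|s|)\in[0,1]$. Since
\begin{equation}\label{eq:cosh}
 |\sin\zeta|^2+|\cos\zeta|^2=\cosh(2\im\zeta),
\end{equation}
we obtain $|f(\sin^2\zeta)|\le\sqrt d\,\cosh^m(2\im\zeta)$. The function
$f(\sin^2\zeta)$ is entire, even and bounded on horizontal strips. On the real
axis it is bounded by $1$. For $0\le y=\im\zeta\le y'$, Hadamard's three-lines
theorem gives
\[
 \log|f(\sin^2\zeta)|\le\frac y{y'}\Big(\tfrac12\log d+m\log\cosh2y'\Big).
\]
If $L<m$, take $y'=Y$ and use
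$\frac12\log d=mI(L/m)=2LY-m\log\cosh2Y$. If $L=m$, let $y'\to\infty$.
\end{proof}

\subsection{The case of few exceedances per season}\label{subsec:few}

Consider a sample of just three points $x>y>u$. Its empirical mean excess at
$u$, divided by the range $x-u$ as in the Weibull plot of \citet{DG15}, equals
$\frac12+\frac12(y-u)/(x-u)$. We pool these three-point plots. With
$X_{(1),j}\ge\dots\ge X_{(m),j}$ the order statistics of season $j$, put
\[
 R_{r,j}=\binom{r-1}{2}^{-1}\sum_{1\le a<b<r}
 \frac{X_{(b),j}-X_{(r),j}}{X_{(a),j}-X_{(r),j}}\in[0,1],
 \qquad3\le r\le m .
\]
For deterministic weights $c_r$, which may be negative, define
\begin{equation}\label{eq:est}
 \hat\theta=\frac1d\sum_{j=1}^d\sum_{r=3}^mc_rR_{r,j}.
\end{equation}
Ratios of spacings go back to \citet{Pi75}; for averages of location and scale
invariant kernels in a single sample, see \citet{OSZ23}. What matters here is
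the choice of the weights.

Let $h_\xi(x)=\int_0^xe^{\xi s}ds$, let $E_1,E_2$ be independent standard
exponential variables, and put
\[
 \theta(\xi)=\E\,\frac{h_\xi(E_1\wedge E_2)}{h_\xi(E_1\vee E_2)},\qquad
 b_r(t)=m\binom{m-1}{r-1}t^{r-1}(1-t)^{m-r}.
\]

\begin{Proposition}\label{prop:linear}
The function $\theta$ has a continuous, strictly negative derivative on $\R$.
If $K=\sum_{r=3}^mc_rb_r$ satisfies $\int_0^pK=1$, then under $H_\xi$
\[
 |\E\hat\theta-\theta(\xi)|\le\int_p^1|K(t)|\,dt,\qquad
 \operatorname{Var}\hat\theta\le\frac1d\Big(\sum_r|c_r|\Big)^2 .
\]
\end{Proposition}

\begin{proof}
The derivative $\partial_\xi\log h_\xi(x)$ is the mean of the density
proportional to $e^{\xi s}$ on $[0,x]$. It lies in $[0,x]$ and increases
strictly with $x$. So the ratio defining $\theta$ has a negative derivative,
continuous in $\xi$ and bounded in modulus by $E_1\vee E_2$. Dominated
convergence gives the first claim.

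Fix a season with distribution $F$. Write its observations as $Q(U_i)$, where
the $U_i$ are iid uniform and $Q(t)=F^{\leftarrow}(1-t)$ is strictly
decreasing. The $r$th smallest uniform $U_{r:m}$ has density $b_r$. Given
$U_{r:m}=t$, the $r-1$ smaller ones are distributed, up to order, as
$tV_1,\dots,tV_{r-1}$ with iid uniform $V_i$. Then $R_{r,j}$ is a
$U$-statistic in the excesses $Q(tV_i)-Q(t)$, whose kernel is the smaller of
two excesses divided by the larger. Its conditional mean
$\theta_F(t)\in[0,1]$ does not depend on $r$. Hence
\begin{equation}\label{eq:mean}
 \E\sum_rc_rR_{r,j}=\int_0^1K(t)\,\theta_F(t)\,dt .
\end{equation}
For $t<p$ we have $Q(tV)-Q(t)=\beta(p/t)^\xi h_\xi(-\log V)$, and so
$\theta_F(t)=\theta(\xi)$. This proves the bias bound. The variance bound
holds because the seasons are independent and $0\le R_{r,j}\le1$.
\end{proof}

Each $b_r$ spreads its mass over an interval of length at least of order
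$1/m$. Signed weights allow $K$ to concentrate on $[0,p]$ even when $p$ is
much smaller than this.

\begin{Theorem}\label{thm:upper}
Suppose that $d\to\infty$, $p\to0$, $z\to\infty$ and $\lambda=o(\log d)$. Then
there are deterministic weights $c_r$ such that
\[
 \sup_{\xi\in\R}\ \sup_{H_\xi}\ \big\{\E(\hat\theta-\theta(\xi))^2\big\}^{1/2}
 \le\exp\{-(2-o(1))z\}.
\]
\end{Theorem}

\begin{Remark}
The function $K$ constructed below is nonnegative on $[0,p]$. Suppose the
tails are only approximately GPD, in the sense that
$|\theta_{F_j}(t)-\theta(\xi)|\le\delta$ for all $j$ and all $t<p$. Then by
\eqref{eq:mean} the error bound increases by at most $\delta$.
\end{Remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $m\ge L\ge z\to\infty$. By \eqref{eq:Lbounds}, $L^2/m\to\infty$ and
$z\le\sqrt{\lambda\log d}=o(\log d)$. Fix $0<\epsilon<1/4$. All inequalities
below are meant for large $n$. Put
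\[
 N=\lfloor(1-3\epsilon)L\rfloor,\qquad\nu=\lfloor(1-\epsilon)m\rfloor,\qquad
 \ell=\lceil p^{-1/2}\rceil .
\]
The identity $J(\sin^2\omega)=\{\sin(\ell\omega)/(\ell\sin\omega)\}^8$ defines
a polynomial $J$ of degree $4(\ell-1)$, and
\begin{equation}\label{eq:J}
 0\le J(t)\le\min\{1,(p/t)^4\},\qquad0<t\le1 .
\end{equation}
With $T_N$ the Chebyshev polynomial of degree $N$, set
\[
 P(t)=t^2J(t)\,T_N\Big(\frac{1+p-2t}{1-p}\Big),\qquad
 K(t)=\frac1A\,P(t)(1-t)^{m-1-\nu},
\]
where $A$ is chosen so that $\int_0^pK=1$.

\medskip\noindent
\textbf{The bias.}
On $[p,1]$ the Chebyshev factor has modulus at most $1$. On $[0,p]$ it equals
$\cosh2Ny$, where $\sinh^2y=(p-t)/(1-p)$. Its largest value, at $t=0$, is
\[
 W=\exp\{(2-6\epsilon+o(1))z\}.
\]
From \eqref{eq:J},
\begin{equation}\label{eq:Pbounds}
 \max_{[0,1]}|P|\le p^2W,\qquad\int_p^1|P|\le p^3 .
\end{equation}
The following hold uniformly for $0\le t=\sin^2\omega\le p/z$, with
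$0\le\omega\le\pi/2$. First, $y\sim\sqrt p$, so the Chebyshev factor is
$We^{o(z)}$. Second, $\ell\omega=O(z^{-1/2})$, so $J(t)\to1$. Third,
$(1-t)^{m-1-\nu}\ge e^{-2\lambda/z}$, and $\lambda/z=zm/L^2=o(z)$. As $P\ge0$
on $[0,p]$, integration over $[0,p/z]$ gives
\begin{equation}\label{eq:A}
 A\ge p^3We^{-o(z)}.
\end{equation}
Therefore $\int_p^1|K|\le\exp\{-(2-6\epsilon-o(1))z\}$.

\medskip\noindent
\textbf{The weights.}
The degree $N'$ of $P$ is at most $N+2+4L/z\le(1-2\epsilon)L$. Since
$1-2\epsilon<(1-\epsilon)^2$, we have $N'/\nu\le(1-\epsilon)L/m$. Convexity of
$I$ and \eqref{eq:Lz} then give
$\nu I(N'/\nu)\le\frac12(1-\epsilon)\log d$. Write
\[
 P(t)=\sum_{i=0}^\nu\kappa_i\binom\nu it^i(1-t)^{\nu-i}.
\]
Since $t^2$ divides $P$, $\kappa_0=\kappa_1=0$. By \eqref{eq:Pbounds} and
Lemma~\ref{lem:bernstein} below,
$|\kappa_i|\le(4i+2)p^2Wd^{(1-\epsilon)/2}$. Now $K=\sum_{r=3}^mc_rb_r$, with
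\[
 c_{i+1}=\frac{\kappa_i}{mA}\binom\nu i\Big/\binom{m-1}{i},\qquad2\le i\le\nu,
\]
and all other weights zero. The ratio of binomial coefficients is at most
$\{\nu/(m-1)\}^i\le(1-\epsilon/2)^i$. Summing over $i$, and using
\eqref{eq:A} and $1/\lambda\le z^{-2}\log d$, we find
\[
 \frac1{\sqrt d}\sum_r|c_r|
 \le C_\epsilon\,\frac{e^{o(z)}}{\lambda}\,d^{-\epsilon/2}
 \le d^{-\epsilon/2+o(1)}\le e^{-2z}.
\]
By Proposition~\ref{prop:linear}, the root mean squared error is at most
$\exp\{-(2-6\epsilon-o(1))z\}$, uniformly in $\xi$ and $F_1,\dots,F_d$. It
remains to let $\epsilon$ decrease to zero sufficiently slowly.
\end{proof}

Bounds of the following kind, for Chebyshev polynomials, were used by
\citet{VKVK19}. The exponent here matches Lemma~\ref{lem:threelines}, and this
is why our two bounds share the constant $2$.

\begin{Lemma}\label{lem:bernstein}
Let $P(t)=\sum_{i=0}^\nu\kappa_i\binom\nu it^i(1-t)^{\nu-i}$ have degree
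$N'\le\nu$, and let $|P|\le S$ on $[0,1]$. Then
$|\kappa_i|\le(4i+2)\,S\,e^{\nu I(N'/\nu)}$ for every $i$.
\end{Lemma}

\begin{proof}
The function $e^{2\mathrm{i}N'\zeta}P(\sin^2\zeta)$ is a polynomial in
$e^{2\mathrm{i}\zeta}$, bounded by $S$ on the unit circle. The maximum
principle and symmetry give $|P(\sin^2\zeta)|\le Se^{2N'y}$, where
$y=|\im\zeta|$. Given a complex $w\ne-1$, choose $\zeta$ with
$\sin^2\zeta=w/(1+w)$. By \eqref{eq:cosh}, $\cosh2y=(1+|w|)/|1+w|$. Hence
\[
 \Big|\sum_i\kappa_i\binom\nu iw^i\Big|=|1+w|^\nu\,|P(\sin^2\zeta)|
 \le S(1+|w|)^\nu\frac{e^{2N'y}}{\cosh^\nu2y}
 \le S(1+|w|)^\nu e^{\nu I(N'/\nu)}.
\]
Cauchy's estimate on the circle $|w|=t/(1-t)$ shows that
\[
 |\kappa_i|\binom\nu it^i(1-t)^{\nu-i}\le Se^{\nu I(N'/\nu)}
\]
for $0<t<1$, and by continuity for $0\le t\le1$. Take $t=i/\nu$. This binomial
distribution has mean and mode $i$. By Markov's inequality it gives mass at
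least $1/2$ to $\{0,\dots,2i\}$. So its mass at $i$ is at least $1/(4i+2)$.
\end{proof}

\subsection{The case of many exceedances per season}\label{subsec:many}

Here no cancellation is needed, and a plain average over the seasons suffices.

\begin{Proposition}\label{prop:many}
Suppose that $d\to\infty$ and $\liminf\lambda/\log d>1/2$. Let
$r=\lceil\epsilon\lambda\rceil$, with $\epsilon>0$ fixed and small enough, and
let $\hat\theta=d^{-1}\sum_jR_{r,j}$. Then
$\E(\hat\theta-\theta(\xi))^2=O(1/k)$, uniformly over $\xi\in\R$ and $H_\xi$.
\end{Proposition}

\begin{proof}
Eventually $3\le r\le m$. The Chernoff bound for the binomial distribution
gives $\P(U_{r:m}\ge p)\le e^{-q\lambda}$, where
$q=1-\epsilon+\epsilon\log\epsilon$. Choose $\epsilon$ so small that
$2q>\limsup(\log d)/\lambda$. Given $U_{r:m}=t<p$, the variable $R_{r,j}$ is a
$U$-statistic of order two in $r-1$ iid variables, with kernel in $[0,1]$. Its
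conditional mean is $\theta(\xi)$ and its conditional variance is at most
$1/(2(r-1))$. Consequently
\[
 \E(\hat\theta-\theta(\xi))^2\le e^{-2q\lambda}
 +\frac1d\Big(\frac1{2(r-1)}+e^{-q\lambda}\Big)=O\Big(\frac1{d\lambda}\Big),
\]
and $d\lambda=k$.
\end{proof}

\section{Optimal confidence bounds from the detection results}\label{sec:CI}

Fix $0<\alpha<1/2$ and a compact interval $\Xi\subset(-\infty,1)$ with $0$ in
its interior. Move each season's threshold $u$ to the origin, and divide both
axes by its mean excess $M(u)$. Under $H_\xi$, the graphs of all $d$ ME
functions then contain the same segment
\[
 \cM_\xi=\Big\{\Big(x,\,1+\frac{\xi}{1-\xi}\,x\Big):0\le x\le1\Big\}.
\]
This segment is the target of a pooled ME plot. By a \emph{band} we mean the
region between a lower and an upper curve over $[0,1]$, computed measurably
from the data in any way. Its width is the supremum of the vertical distances
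between the curves.

Call $w$ \emph{attainable} if some band contains $\cM_\xi$ and has width at
most $w$, with probability at least $1-\alpha$, for every $\xi\in\Xi$ and
every law in $H_\xi$. Let $w_n$ be the infimum of the attainable values.

\begin{Theorem}\label{thm:main}
Assume \eqref{eq:regime}, and let $z$ be as in \eqref{eq:Lz}.
\begin{enumerate}
\item $w_n\to0$ if and only if $k\min(m,\log d)/d\to\infty$, that is, if and
only if $z\to\infty$.
\item If $z\to\infty$ and $k=o(d\log d)$, then
\[
 w_n=\exp\{-(2+o(1))z\}.
\]
Here $z\sim\sqrt{(k/d)\log d}$ if $m/\log d\to\infty$, and $z=m\sqrt{k/n}$ if
$d\ge4^m$.
\item If $\liminf k/(d\log d)>1/2$, then $\sqrt k\,w_n$ is eventually bounded
away from zero and infinity. If $\limsup k/(d\log d)<1/16$, then
$\sqrt k\,w_n\to\infty$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Below, $c$ and $C$ are positive constants depending only on $\alpha$ and
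$\Xi$.

\medskip\noindent
\textbf{From estimators to bands.}
Suppose that $\hat\theta$ has root mean squared error at most $e_n$ throughout
the model. Let $\hat\xi$ minimize $|\theta(\xi)-\hat\theta|$ over $\Xi$. By
Proposition~\ref{prop:linear}, the slope $\xi/(1-\xi)$ is a Lipschitz function
of $\theta(\xi)$ on $\Xi$. By Markov's inequality, the band
\begin{equation}\label{eq:band}
 \cM_{\hat\xi}+\{(0,y):|y|\le Ce_n\}
\end{equation}
contains $\cM_\xi$ with probability at least $1-\alpha$. Thus $w_n\le2Ce_n$.

\medskip\noindent
\textbf{From bands to tests.}
Let $\xi_+=\min(1/2,\max\Xi)$, and suppose that $w_n<\xi\le\xi_+$. Take a band
which attains some $w<\xi$. Reject $H_0$ when it contains $\cM_\xi$ and has
width at most $w$. Such a band cannot also contain $\cM_0$. So the test has
size at most $\alpha$ and power at least $1-\alpha$. Under the conditions of
Theorem~\ref{thm:lower}, letting $\xi\downarrow w_n$ yields
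\begin{equation}\label{eq:wlower}
 w_n\ge\min\{\xi_+,\ c/(z^2B)\},\qquad\log B=(2+o(1))z .
\end{equation}
Now take two laws in $H_\xi$ and $H_0$ which differ only in the shape of their
tails. By \eqref{eq:KL}, their divergence is $k\xi^2/(1-\xi)$. Pinsker's
inequality then gives, with no further condition,
\begin{equation}\label{eq:parametric}
 w_n\ge\min\{\xi_+,\ (1-2\alpha)k^{-1/2}\}.
\end{equation}

\medskip\noindent
\textbf{The three statements.}
Statement 2 follows from \eqref{eq:wlower} and Theorem~\ref{thm:upper}.

For statement 1, suppose first that $z\to\infty$. The excess of a GPD over a
higher threshold is a GPD of the same shape. Hence
$\cF_\xi(p)\subset\cF_\xi(p')$ for $p'=\min(p,1/m)$. We have $mp'\le1$ and
$L\sqrt{p'}=\min(z,L/\sqrt m)\to\infty$. Theorem~\ref{thm:upper}, applied with
$p'$, gives $w_n\to0$.

Conversely, let $z$ be bounded along a subsequence. Whenever $d<4^m$ we have
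$\lambda\le z^2\log4/\log d$. So Theorem~\ref{thm:lower} eventually applies,
and \eqref{eq:wlower} keeps $w_n$ away from zero along that subsequence.

The first half of statement 3 follows from Proposition~\ref{prop:many} and
\eqref{eq:parametric}. In the second half, there is a $\delta>0$ such that
eventually $z\le\sqrt{\lambda\log d}\le(\frac14-\delta)\log d$, and hence
$z^2B\le d^{1/2-\delta}$. For those $n$ with $k\ge d/\log^2d$,
\eqref{eq:wlower} gives
\[
 \sqrt k\,w_n\ge\min\{\xi_+\sqrt k,\ cd^\delta/\log d\}\to\infty .
\]
For the remaining $n$ we have $z^2\le1/\log d$. There $w_n$ stays away from
zero, while $k\to\infty$.
\end{proof}

\begin{Remark}
We have not located the transition in statement 3 between the constants $1/16$
and $1/2$. Also, Theorem~\ref{thm:lower} uses the freedom of the distributions
below their thresholds. If the seasons are known to differ only in location
and scale, or to vary smoothly through the year, the band \eqref{eq:band}
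remains valid under $H_\xi$. We do not claim that it remains optimal.
\end{Remark}

\section{Example: standardizing by calendar day}\label{sec:example}

One might hope to avoid the weights of Section~\ref{subsec:few} by
standardizing each season and treating the result as one sample. For a fixed
number of years this can change the domain of attraction, even when the
seasons differ only in location and scale. For normal data this follows from
the exact distribution found by \citet{Th35}. The argument below adapts the
one used for the tail of Student's statistic \citep{Ho61,Zh14}.

\begin{Proposition}\label{prop:standard}
Fix $m\ge3$. Let $X_1,\dots,X_m$ be iid with a bounded, almost everywhere
continuous density $f$, and suppose that $\E|X_1|^{m-2}<\infty$. Let $\bar X$
and $s$ be their sample mean and standard deviation. Then $Z=(X_1-\bar X)/s$
is in the Weibull domain of attraction, with $\xi=-2/(m-2)$.
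\end{Proposition}

\begin{proof}
Let $D$ be $X_1$ minus the mean of $X_2,\dots,X_m$. Let $S^2$ be the sum of
squared deviations of $X_2,\dots,X_m$ from that mean. Then
\[
 Z=x_*\sgn(D)\Big(1+\frac m{m-1}\frac{S^2}{D^2}\Big)^{-1/2},\qquad
 x_*=\frac{m-1}{\sqrt m}.
\]
For small $x>0$, therefore, $\{Z>x_*-x\}=\{S<\eta D\}$, where
$\eta\sim c_m\sqrt x$ as $x\downarrow0$ and $c_m>0$.

Substitute $X_i=X_2+\eta(X_1-X_2)v_i$ for $3\le i\le m$. Let $\bar v$ and
$\|v\|^2$ be the mean and the sum of squared deviations of
$(0,v_3,\dots,v_m)$. Then $\|\cdot\|$ is a norm on $\R^{m-2}$, and
$|\bar v|\le\|v\|$. For $\eta\le1/2$ the event becomes
$\{X_1>X_2,\ \|v\|<1-\eta\bar v\}$, and on it $\|v\|<2$. Hence
\[
 \frac{\P(S<\eta D)}{\eta^{m-2}}=\E\Big[(X_1-X_2)_+^{m-2}
 \int_{\|v\|<1-\eta\bar v}\ \prod_{i=3}^mf\big(X_2+\eta(X_1-X_2)v_i\big)\,dv\Big].
\]
By dominated convergence, the right side tends to the volume of the unit ball
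of $\|\cdot\|$ times $\E[(X_1-X_2)_+^{m-2}f(X_2)^{m-2}]$. This limit is finite
and positive. So $\P(Z>x_*-x)$ is asymptotic to a positive multiple of
$x^{(m-2)/2}$, which proves the claim.
\end{proof}

With $m=18$, normal, exponential, lognormal and uniform data thus all acquire
the index $\xi=-1/8$. For the Zurich ozone data, \citet{DG15} report the
estimates $-0.11$ and $-0.14$ and favor the Weibull domain.
Proposition~\ref{prop:standard} does not show that standardization produced
this finding. They do not say whether the days were centered, they apply an
autoregressive filter afterwards, and the proposition concerns only the far
tail. It does show that a negative index after such a step need not reflect
the original tail.

In that example $d=365$, and $k$ is $329$ or $658$. The ratio $k/(d\log d)$ is
then about $0.15$ or $0.31$. Our asymptotic results give no verdict on one
data set, but these sample sizes are of the order at which, by
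Theorem~\ref{thm:main}, the width $k^{-1/2}$ is lost.

\end{document}
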